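# Residual-Weighted Randomized Jacobi Can Be Slower Than Uniform Sampling: Lower Bounds via Rectification of the Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare uniform randomized Jacobi with the variant that samples component $j$ with probability proportional to $|r_j|^\ell$. For symmetric positive definite (SPD) matrices with unit diagonal, the weighted rule makes at least as much expected progress from every iterate. We show that this comparison fails for whole runs, for every fixed $\ell>0$.

On the Dirichlet Laplacian with $N^d$ unknowns, $d\le3$ and $N$ large, we construct a bounded random initial error whose expected energy per unknown is $O(t^{-1-d/2})$ after $t$ uniform sweeps. Under weighted sampling it is at most $1/t$, and it is $\Omega(1/(t\ln^2t))$ for some $t=\Omega(N^{1/(1+\ell)})$. The best mesh-independent decay exponent of the weighted rule on these data is therefore exactly $1$. On every sufficiently large regular expander of fixed degree, with a sufficiently small diagonal shift, the gap is exponential: for a suitable mean-zero right-hand side and a tolerance of order $1/\kappa$, where $\kappa$ is the condition number, uniform sampling needs $O(\ln\kappa)$ sweeps and weighted sampling needs $\Omega(\kappa)$. Conversely, on any unit-diagonal SPD system, if uniform sampling reaches relative expected energy $\varepsilon$ in $T$ sweeps, then weighted sampling reaches $2\varepsilon$ in $O(\varepsilon^{-4}(1+T))$ sweeps.

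**Keywords:** Randomized Jacobi, Residual-weighted sampling, Gauss–Southwell relaxation, Lower bounds

**MSC Classification:** 65F10, 68W20, 60K35

## 1 Introduction

Relaxation methods solve a linear system by correcting one unknown at a time, and their efficiency depends on how that unknown is chosen. Uniform sampling ignores the state of the iteration. Gauss–Southwell selection always takes a largest residual component. Between them lies the power-weighted family

$$P(k=j)=\frac{|r_j|^\ell}{\sum_i|r_i|^\ell},\qquad \ell>0 .$$

Weighted selection costs more per update, and it is used in the expectation that fewer updates will be needed.

Coleman [1] gives this expectation a precise one-step form. For an SPD matrix with constant diagonal, every power-weighted rule reduces the energy $\|x-x^*\|_A^2$ in expectation at least as much as uniform sampling would from the same iterate. For $\ell=2$ the gain is exactly the inverse participation ratio (IPR) $n\|r\|_4^4/\|r\|_2^4\ge1$. In the comparison of sampling rules reported there, the weighted rules also converge faster per update than uniform sampling on all three test problems. Two of these use the five-point Laplacian.

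This paper asks how far the one-step comparison can be extended. Does the weighted iteration need at most as many updates as the uniform one on the same problem, at least up to a constant factor? The answer is no for every $\ell>0$, already on the five-point Laplacian.

The reason is a bias that the energy identity does not record. Under uniform sampling the expected correction is $r/n$, so the eigencomponents of the expected error decay separately. Under weighted sampling it is proportional to the vector $|r|^\ell r$, taken componentwise, and this couples them. For the five-point stencil, a unit spike in the error has residual $-1$ at its center and $1/4$ at four neighbors. These numbers sum to zero, but their cubes sum to $-15/16$. An oscillatory error made of such spikes therefore acquires a mean. We call this conversion of oscillatory error into smooth error *rectification*. Smooth error has little energy, but no order of relaxations removes it quickly.

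Propositions 1 and 2 collect known estimates in the form we need, and Lemmas 5–7 use standard techniques that are credited below. What is new is the rectification argument and the resulting comparisons of whole runs. In the order in which they appear, we

1. give an explicit high-frequency error on the Dirichlet Laplacian ($d\le3$, $N$ large, $3\mid N+1$) that uniform sampling reduces in Euclidean norm by any fixed factor in $O(1)$ sweeps, while Gauss–Southwell selection needs $\Omega(N^2)$ sweeps to keep it below a fixed fraction of its initial size (Theorem 8);
2. prove, for every fixed $\ell>0$ and suitable bounded initial errors on the same Laplacians, that the mesh-independent energy decay exponent falls from at least $1+d/2$ to exactly $1$ (Theorem 9);
3. prove an exponential separation on large regular expanders with a small diagonal shift (Theorem 11);
4. show that on unit-diagonal SPD systems the slowdown is at most polynomial in the inverse tolerance, if the tolerance may be doubled and the uniform count is at least one sweep (Theorem 12).

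Section 2 discusses earlier work, and Section 3 fixes notation and baseline estimates. Section 4 quantifies rectification. Sections 5 and 6 treat the Dirichlet Laplacian and regular graphs, and Section 7 concludes.

## 2 Related Work

Most comparisons of selection rules concern worst-case contraction factors. Nutini et al. [2] show that the Gauss–Southwell factor is at least as good as the uniform one. Griebel and Oswald [3] and Frommer and Szyld [4] give parallel analyses of greedy and randomized relaxation. Gower et al. [5] analyze sampling in proportion to the current loss. Steinerberger [6] treats all exponents for the Kaczmarz method, and Coleman [1] identifies the gain at $\ell=2$ with the IPR and extends the analysis to asynchronous execution. Our lower bounds are consistent with these results, because uniform sampling can run much faster than its worst-case factor. Steinerberger also observed numerically that weighted iterates seem to concentrate more strongly on small singular vectors, and asked for an explanation [6, §3.4]. Rectification is one mechanism that feeds those components.

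The closest lower bounds come from approximation theory. Gauss–Southwell relaxation is the pure greedy algorithm, or matching pursuit, in the energy inner product. DeVore and Temlyakov [7] proved an algebraic rate for that algorithm, and our proof of Theorem 12 adapts their argument. Livshitz and Temlyakov [8] showed that it can miss the rate $m^{-1/2}$ achieved by random $m$-term approximation, and Klusowski and Siegel [9] determined the sharp exponent. These examples concern fully greedy selection on dictionaries built for the purpose. Sun and Ye [10] separate cyclic from randomized coordinate descent. We know of no earlier unbounded separation of a fixed finite exponent from uniform sampling in this direction.

On a graph Laplacian, uniform relaxation is also known as the smoothing process or the asynchronous DeGroot dynamics. Banerjee and Burdzy [11] obtain polynomial smoothing rates on tori. Elboim, Peres and Peretz [12] prove a $1/t$ energy bound and control the variance of the limiting mean; we reuse both arguments. Lemma 5 is a version of the basic coupling and propagation estimate for interacting particle systems [13], and Lemma 7 uses the frequency splitting of Nash [14].

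## 3 Background

### 3.1 Setup and Notation

Let $A\in\mathbb R^{n\times n}$ be SPD with unit diagonal. A constant diagonal can be scaled to one without changing the iteration. Some auxiliary iterations will use a semidefinite matrix.

We write $e^{(m)}$ for the error after $m$ updates, $r^{(m)}=-Ae^{(m)}$ for the residual, and $g=e^{(0)}$. Every $g$ arises from $x^{(0)}=0$ and $b=-Ag$. Relaxing component $k$ replaces $e_k$ by $e_k+r_k$, and

$$e^TAe\quad\text{decreases by exactly}\quad r_k^2. \tag{1}$$

If $r=0$, the iterate stays fixed. The value $\ell=\infty$ denotes Gauss–Southwell selection with arbitrary tie-breaking. A sweep consists of $n$ updates, and $e[t]=e^{(tn)}$ whenever $tn$ is an integer.

For random vectors we average over both components and outcomes:

$$\langle v,w\rangle=\frac1n\,\mathbb E\,v^Tw,\qquad \|v\|_{(p)}=\Big(\frac1n\,\mathbb E\sum_k|v_k|^p\Big)^{1/p},\qquad \mathcal E(v)=\langle v,Av\rangle .$$

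For $p\ge1$ these are $L^p$ norms on a probability space, so they increase with $p$ and satisfy Hölder's inequality. Subscripts without parentheses denote the usual vector norms. For deterministic $g\ne0$, let

$$T_\ell(\varepsilon)=\min\{t:\ \mathcal E(e[t])\le\varepsilon\,\mathcal E(g)\}$$

under power-weighted sampling, and define $T_{\rm unif}(\varepsilon)$ in the same way under uniform sampling.

We call $A=I-W$ an *averaging matrix* if $W$ is symmetric and entrywise nonnegative, with zero diagonal and row sums at most one. Its spectrum lies in $[0,2]$. Relaxation replaces $e_k$ by $(We)_k$, so $\|e\|_\infty$ never increases. If $\|g\|_\infty\le1$, then throughout the iteration

$$\|e\|_\infty\le1,\qquad \|r\|_\infty\le2,\qquad \mathcal E(e)=-\langle e,r\rangle\le\|r\|_{(1)}. \tag{2}$$

### 3.2 Baseline Bounds

**Proposition 1 (Baseline progress; cf. [1, 12]).** *Under uniform sampling, and for every $\ell\in(0,\infty]$,*

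$$\mathcal E(e^{(m)})-\mathcal E(e^{(m+1)})\ge\frac1n\|r^{(m)}\|_{(2)}^2, \tag{3}$$

*with equality for uniform sampling. Hence $\mathcal E(e[t])\le\exp(-\lambda_{\min}t)\,\mathcal E(g)$. If $A$ is an averaging matrix and $\|g\|_\infty\le1$, then also $\mathcal E(e[t])\le1/t$.*

*Proof.* The selection probabilities $p_k$ are ordered like the $r_k^2$. Chebyshev's sum inequality gives $\sum_kp_kr_k^2\ge\|r\|_2^2/n$, and (3) follows from (1). The exponential bound uses $\|r\|_{(2)}^2\ge\lambda_{\min}\mathcal E(e)$.

In the averaging case, (2) and (3) give $E_{m+1}\le E_m-E_m^2/n$ for $E_m=\mathcal E(e^{(m)})$. Thus $1/E_m$ increases by at least $1/n$ per update. ∎

Uniform sampling adds very little to a delocalized eigencomponent.

**Proposition 2 (Uniform sampling; cf. [12]).** *Let $\psi$ be an eigenvector of $A$ with $\|\psi\|_2=1$ and $\|\psi\|_\infty^2\le K/n$. Under uniform sampling, for every $m$,*

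$$\mathbb E(\psi^Te^{(m)})^2\le\mathbb E(\psi^Tg)^2+K\,\mathcal E(g).$$

*Proof.* Let $\lambda$ be the eigenvalue and let $a=\psi^Te^{(m)}$. The next coefficient is $a+r_k\psi_k$, with conditional second moment

$$\Big(1-\frac{2\lambda}n\Big)a^2+\frac1n\sum_kr_k^2\psi_k^2\le a^2+\frac K{n^2}\|r\|_2^2 .$$

Take expectations and sum over the updates, using equality in (3). ∎

The next estimate holds for every selection rule. It says that an iterate of small energy can only move slowly.

**Lemma 3 (Displacement).** *Starting from $v$, perform at most $tn$ relaxations in any order, and let $\Sigma$ be the sum of the absolute corrections. Then $\Sigma\le(tn\,v^TAv)^{1/2}$. In particular, the resulting vector $v'$ satisfies*

$$\|v'-v\|_{(1)}\le\mathbb E\Sigma/n\le\sqrt{t\,\mathcal E(v)} .$$

*Proof.* By (1), the squared corrections sum to at most $v^TAv$. Apply the Cauchy–Schwarz and Jensen inequalities. ∎

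### 3.3 Continuous-Time Relaxation

Fix $\ell\in(0,\infty)$ and put

$$p=\ell+2,\qquad \alpha=\frac1{1+\ell},\qquad L=(\ell+2)2^\ell .$$

The normalization of the sampling probabilities involves all components. To remove it, let $X_s$, $s\ge0$, be the Markov process in which component $k$ is relaxed at rate $|r_k|^\ell$. The rates are bounded, since $r_k^2\le g^TAg$ by (1).

The jump chain of this process is the power-weighted iteration. If $J(s)$ counts the jumps up to time $s$, then $X_s=e^{(J(s))}$. For fixed $s$, the Markov property shows that $(e^{(J(s)+m)})_{m\ge0}$ is the power-weighted iteration started from $X_s$.

With $R(s)=\|AX_s\|_{(p)}$, identity (1) and Jensen's inequality give

$$\frac{d}{ds}\mathcal E(X_s)=-R(s)^p,\qquad \frac{\mathbb EJ(s)}n\le\int_0^sR(u)^\ell\,du . \tag{4}$$

For an averaging matrix and $\|g\|_\infty\le1$, (2) gives $\mathcal E(X_s)\le R(s)$. Integrating the first relation in (4) then yields

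$$\mathcal E(X_s)\le s^{-\alpha}. \tag{5}$$

## 4 Rectification under Power-Weighted Sampling

Let $G$ be a simple $D$-regular graph with $D\ge2$, and let $W_G$ be its adjacency matrix divided by $D$. The averaging matrix $I-W_G$ annihilates constants. Subtracting a constant from the initial error therefore subtracts that constant from the whole trajectory.

Let $S$ be a set of vertices at pairwise distance at least $3$ that contains a fraction at least $1/(1+D^2)$ of all vertices. Any maximal set with this spacing qualifies, since balls of radius $2$ have at most $1+D^2$ vertices. Let $\xi_s$ be the continuous-time process for $I-W_G$ started from the indicator $\mathbf 1_S$, and let $M(s)=\langle\xi_s,\mathbf 1\rangle$ be its expected mean. Define

$$a=\frac{1-D^{-\ell}}{1+D^2},\qquad s_1=\frac a{2(\ell+1)}<1,\qquad \theta=\frac{a^2}{8(\ell+1)} .$$

**Lemma 4 (Rectification).** *For every $H\ge1$ there is $s_0\in\{0,s_1\}$ with $|M(H)-M(s_0)|\ge\theta$.*

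*Proof.* We have $M'(s)=\langle|r(s)|^\ell r(s),\mathbf 1\rangle$, where $r(s)$ is the residual of $\xi_s$. Initially the residual is $-1$ on $S$, $1/D$ at each neighbor of $S$, and zero elsewhere. Each vertex of $S$ contributes $-1+D^{-\ell}$ together with its neighbors, so $M'(0)\le-a$.

The entries of $\xi_s$ stay in $[0,1]$, so all jump rates and jump sizes are at most one. Hence $\|\xi_s-\xi_0\|_{(1)}\le s$ and $\|r(s)-r(0)\|_{(1)}\le2s$. The map $y\mapsto|y|^\ell y$ is $(\ell+1)$-Lipschitz on $[-1,1]$, and therefore

$$M'(s)\le-a+2(\ell+1)s .$$

Integration gives $M(0)-M(s_1)\ge2\theta$. The number $M(H)$ is at distance at least $\theta$ from one of $M(0)$ and $M(s_1)$. ∎

The vector $\xi_{s_0}-M(s_0)\mathbf 1$ has expected mean zero. The process started from it has expected mean of magnitude at least $\theta$ at time $H-s_0$. Allowing two choices of $s_0$ spares us any analysis of the sign of the drift at later times.

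### 4.1 Stability of the Weighted Process

To transfer Lemma 4 to nonsingular matrices, we compare processes with different matrices and initial errors. Absolute values and inequalities between vectors are componentwise.

**Lemma 5 (Coupling).** *Let $I-W$ and $I-W'$ be averaging matrices of the same size, and set $q_k=\sum_j|W_{kj}-W'_{kj}|$. Let $X$ and $X'$ be the corresponding processes, started from deterministic $v,v'\in[-1,1]^n$. They can be coupled so that*

$$\mathbb E|X_s-X'_s|\le\exp\big(sL(I+W)\big)\big(|v-v'|+sLq\big).$$

*Proof.* At component $k$, let $\rho_1\ge\rho_2$ be the two numbers $|r_k|$ and $|r_k'|$. Relax $k$ in both processes at rate $\rho_2^\ell$. At the additional rate $\rho_1^\ell-\rho_2^\ell$, relax it only in the process with the larger residual magnitude. Both marginals are correct.

Since $\rho_1\le2$, the drift of $|X_k-X'_k|$ is at most

$$\rho_2^\ell|r_k-r_k'|+(\rho_1^\ell-\rho_2^\ell)\rho_1\le2^\ell|r_k-r'_k|+\rho_1^{\ell+1}-\rho_2^{\ell+1}\le L|r_k-r'_k| .$$

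Also $r-r'=(W-I)(X-X')+(W-W')X'$. Thus $z(s)=\mathbb E|X_s-X_s'|$ satisfies

$$z(s)\le z(0)+sLq+L\int_0^s(I+W)z(u)\,du .$$

The matrix $I+W$ is entrywise nonnegative, so iterating this inequality proves the claim. ∎

**Lemma 6 (Short-time fluctuations).** *For an averaging matrix, a deterministic start in $[-1,1]^n$, $s\le1$ and any $\psi\in\mathbb R^n$,*

$$\operatorname{Var}(\psi^TX_s)\le2^{\ell+2}\exp(4L)\,\|\psi\|_2^2 .$$

*Proof.* Let $F_u(v)=\mathbb E[\psi^TX_u\mid X_0=v]$. The process $F_{s-u}(X_u)$, $0\le u\le s$, is a bounded martingale of finite variation that ends at $\psi^TX_s$. The variance is therefore the expected sum of its squared jumps.

Put $w=\exp(L(I+W))|\psi|$. By Lemma 5 with $q=0$ and the symmetry of $W$, relaxing component $k$ changes the martingale by at most $2w_k$. This happens at rate at most $2^\ell$. The variance is thus at most $2^{\ell+2}\|w\|_2^2$, and $\|w\|_2\le\exp(2L)\|\psi\|_2$. ∎

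## 5 Lower Bounds on the Dirichlet Laplacian

Let $d\in\{1,2,3\}$, $\Lambda=\{1,\dots,N\}^d$ and $n=N^d$. In this section $A=I-W_\Lambda$, where $W_\Lambda$ is the adjacency matrix of the grid divided by $2d$. For $d=2$ this is the scaled operator of the `laplace` and `poisson` problems in [1].

The unit eigenvectors are tensor products of the vectors

$$\varphi_\vartheta(x)=\sqrt{\tfrac2{N+1}}\,\sin(\vartheta x),\qquad \vartheta\in\Big\{\tfrac{\pi j}{N+1}:1\le j\le N\Big\},$$

with eigenvalues $d^{-1}\sum_i(1-\cos\vartheta_i)$. Their squared entries are at most $2^d/n$, and $\lambda_{\min}$ is of order $N^{-2}$.

Let $P_\sigma$ project onto the eigenvectors with eigenvalue at most $\sigma$. Since $1-\cos\vartheta\ge2\vartheta^2/\pi^2$, all frequencies of such an eigenvector are at most $\Theta=\pi\sqrt{d\sigma/2}$. Consequently

$$\operatorname{rank}P_\sigma\le\big(\Theta(N+1)/\pi\big)^d\le n\,\Theta^d. \tag{6}$$

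**Lemma 7 (Uniform sampling on oscillatory errors).** *Suppose that $\|g\|_\infty\le1$ and $\|P_\sigma g\|_{(2)}^2\le K\sigma^{d/2}$ for all $\sigma>0$. Under uniform sampling, for all $t>0$,*

$$\mathcal E(e[t])\le Ct^{-1-d/2},\qquad \|e[t]\|_{(2)}^2\le Ct^{-d/2}, \tag{7}$$

*where $C$ depends only on $K$ and $d$.*

*Proof.* Sum Proposition 2 over the eigenvectors in the range of $P_\sigma$ and use (6). This gives $\|P_\sigma e^{(m)}\|_{(2)}^2\le K'\sigma^{d/2}$ for all $m$ and $\sigma$, with $K'=K'(K,d)$. Splitting the spectrum at $\sigma$, we find that $E_m=\mathcal E(e^{(m)})$ satisfies

$$E_m\le K'\sigma^{1+d/2}+\sigma^{-1}\|r^{(m)}\|_{(2)}^2 .$$

Choose $\sigma$ so that the first term equals $E_m/2$. Then $\|r^{(m)}\|_{(2)}^2\ge cE_m^{1+\mu}$, where $\mu=2/(d+2)$ and $c=c(K,d)>0$. By (3) and convexity, $E_m^{-\mu}$ increases by at least $\mu c/n$ per update. This is the first bound.

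The second follows from $\|e\|_{(2)}^2\le K'\sigma^{d/2}+\mathcal E(e)/\sigma$ with $\sigma=1/t$. ∎

### 5.1 An Explicit Example for Large Exponents

For nearly greedy selection, rectification can be followed update by update. Let $\phi(x)=\prod_i\sin(\pi x_i/(N+1))$ and $S=\Lambda\cap(3\mathbb Z)^d$.

**Theorem 8 (Greedy and nearly greedy selection).** *Let $d\le3$, let $N$ be sufficiently large with $3\mid N+1$, and let $g=\phi\cdot(\mathbf 1_S-3^{-d})$, the product being componentwise. Uniform sampling satisfies (7). For $9\ln n\le\ell\le\infty$, with probability at least $1-1/n$,*

$$\frac1n\|e[t]\|_2^2\ge c\quad\text{and}\quad\frac1n\|e[t]\|_A^2\ge cN^{-2}\qquad\text{for all }1\le t\le cN^2 .$$

*The constants $c,C>0$ depend only on $d$.*

*Proof.* We have $\mathbf 1_{3\mathbb Z}(x)=(1+2\cos(2\pi x/3))/3$. Expanding the product shows that $g$ is a combination of eigenvectors, each having at least one frequency $2\pi/3\pm\pi/(N+1)\ge\pi/2$. Hence $P_\sigma g=0$ for $\sigma<1/d$, and Lemma 7 applies.

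Write $\lambda=\lambda_{\min}$ and $\rho=3^{-d}$, so that $A\phi=\lambda\phi$. For $U\subseteq S$ put

$$g_U=\phi\mathbf 1_U-\rho\phi+\rho\lambda\,\phi\mathbf 1_{S\setminus U}.$$

Then $g_S=g$. Relaxing $k\in U$ sets that component to $-\rho(1-\lambda)\phi_k$, and so turns $g_U$ into $g_{U\setminus\{k\}}$.

The residual of $g_U$ differs from $-A(\phi\mathbf 1_U)$ by at most $2\rho\lambda\le\lambda$ in each component. Suppose that $h=\max_U\phi>8\lambda$. Then some residual on $U$ has magnitude at least $7h/8$, while every residual outside $U$ has magnitude at most $h/2+\lambda\le5h/8$. The next index lies outside $U$ with probability at most $n(5/7)^\ell\le n^{-2}$.

With probability at least $1-1/n$, the iteration therefore reaches within $n$ updates a vector $V$ with $\|V+\rho\phi\|_\infty\le8\lambda$. Since $\|\phi\|_1\ge\|\phi\|_2^2\ge2^{-d}n$, for large $N$ we have

$$V^TAV\le\lambda n,\qquad \|V\|_1\ge2c'n,\qquad c'=6^{-d}/4 .$$

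By Lemma 3, the next $c'^2n/\lambda$ updates keep $\|e\|_1\ge c'n$. During these updates $\|e\|_2^2\ge c'^2n$ and $\|e\|_A^2\ge\lambda c'^2n$. ∎

In two dimensions, uniform sampling thus reaches a relative energy of order $N^{-2}$ in $O(N)$ sweeps, while Gauss–Southwell selection needs $\Omega(N^2)$.

### 5.2 Every Fixed Exponent

For fixed $\ell$, the sampler visits the neighbors of the spikes with constant probability, and the trajectory is no longer explicit. We use Lemma 4 instead, which raises three difficulties.

**Obstacle 1: Constants are not in the kernel.** The Dirichlet iteration can detect a constant offset through the boundary. Lemma 5 shows that the center of the grid is almost unaffected for a continuous time of order $N$.

**Obstacle 2: The initial error may be random.** Its fluctuations could slow down uniform sampling as well. Lemma 6 shows that they put no more weight on low frequencies than white noise does.

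**Obstacle 3: The later trajectory is unknown.** We use only that it converges. By Lemma 3, an iteration whose energy falls too quickly cannot move far enough to remove the offset.

**Theorem 9 (Sharp mesh-independent exponent).** *Let $d\le3$ and $\ell\in(0,\infty)$. There are $c,C,N_0>0$, depending only on $d$ and $\ell$, such that for every $N\ge N_0$ some random initial error $g$ with $\|g\|_\infty\le1$ has the following properties.*

*(i) Uniform sampling satisfies (7).*

*(ii) Under power-weighted sampling, $\mathcal E(e[t])\le1/t$ for all $t>0$, and*

$$\mathcal E(e[t])\ge\frac c{t\ln^2t}\qquad\text{for some integer }t\ge\max\{2,\,cN^{1/(1+\ell)}\} .$$

*(iii) Under power-weighted sampling, $\|e[t]\|_{(2)}\ge c$ for some $t\ge cN^{1/(1+\ell)}$.*

*Proof.* Constants below depend only on $d$ and $\ell$, and $N$ is sufficiently large.

*Step 1: The initial error.* Embed $\Lambda$ in the torus $G=(\mathbb Z/3N\mathbb Z)^d$. Let $S$ consist of the points whose coordinates are all divisible by $3$. Its density $3^{-d}$ is at least $1/(1+4d^2)$, so Section 4 applies with $D=2d$. Take $H=N/(80L)$, choose $s_0$ by Lemma 4, and set

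$$g=\big(\xi_{s_0}-M(s_0)\mathbf 1\big)\big|_\Lambda .$$

Then $\|g\|_\infty\le1$. By translation invariance, $\mathbb E\xi_s$ has period $3$ in each coordinate, and its average over a period cell is $M(s)$.

*Step 2: Low-frequency content.* We verify the hypothesis of Lemma 7. It is trivial for $\Theta>1$, so let $\Theta\le1$. Apply Lemma 6 on the torus to each eigenvector of $A$, extended by zero. Together with (6), this gives

$$\|P_\sigma(g-\mathbb Eg)\|_{(2)}^2\le C\Theta^d .$$

The vector $\mathbb Eg$ is the restriction of a periodic function with mean zero. It is a combination, with coefficients of modulus at most one, of the $3^d-1$ nonconstant plane waves of period $3$. Each wave is a tensor product with at least one factor $w(x)=\exp(\pm2\pi\mathrm ix/3)$.

For $B=\operatorname{tridiag}(-1,2,-1)$, the vector $Bw-3w$ is supported at the two endpoints, where it has modulus one. For $\vartheta\le1$, the eigenvalue of $B$ on $\varphi_\vartheta$ is at most one. Taking the inner product with $\varphi_\vartheta$ gives

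$$2|\varphi_\vartheta^Tw|\le|\varphi_\vartheta(1)|+|\varphi_\vartheta(N)|\le2\vartheta\sqrt{2/(N+1)} .$$

It follows that $\sum_{\vartheta\le\Theta}|\varphi_\vartheta^Tw|^2\le\Theta^3$. The sum is empty unless $\Theta\ge1/N$, so it is at most $N\Theta^4$. Each remaining tensor factor has squared norm $N$. Hence $\|P_\sigma\mathbb Eg\|_{(2)}^2\le C\Theta^4\le C\Theta^d$, and Lemma 7 proves (i).

*Step 3: A large error of small energy.* Let $X_s$ be the weighted process for $A$ started from $g$. Extended by zero, it is the process on the torus for $I-W'$, where $W'$ is $W_\Lambda$ extended by zero. Conditionally on $\xi_{s_0}$, couple it by Lemma 5 with $Y_s=\xi_{s_0+s}-M(s_0)\mathbf 1$, which is a process for $I-W_G$.

The initial discrepancy and the vector $q$ are bounded by one and vanish on $\{2,\dots,N-1\}^d$. A point $k\in[N/4,3N/4]^d$ is at distance at least $N/8$ from their supports. Expanding the matrix exponential gives, for $s\le H$,

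$$\mathbb E|X_s-Y_s|_k\le(1+sL)\exp(sL)\sum_{j\ge N/8}\frac{(sL)^j}{j!}\le\exp\Big(5sL-\frac N8\Big)\le\exp\Big(-\frac N{16}\Big).$$

For the middle inequality, multiply the $j$th term by $\exp(j-N/8)\ge1$.

Put $s_*=H-s_0$, $J=J(s_*)$ and $V=X_{s_*}=e^{(J)}$. Choose a cube inside $[N/4,3N/4]^d$ whose side is a multiple of $3$ and at least $N/3$. The average of $\mathbb EY_{s_*}$ over this cube is $M(H)-M(s_0)$. With $c_1=3^{-d}\theta/8$, Lemma 4 and (5) give

$$\|V\|_{(1)}\ge3^{-d}\big(\theta-\exp(-N/16)\big)\ge4c_1,\qquad \mathcal E(V)\le CN^{-\alpha}.$$

Choose $t_0=\lfloor c_2N^\alpha\rfloor\ge2$, with $c_2$ so small that $t_0\mathcal E(V)\le c_1^2$. By Lemma 3,

$$\|e^{(J+m)}\|_{(1)}\ge3c_1\qquad(0\le m\le t_0n). \tag{8}$$

*Step 4: The energy bound.* By (1) and Proposition 1, $e^{(m)}\to0$ almost surely. Since $J\ge0$, the norm $\|e^{(J+t_0n)}\|_1$ is at most the sum of all absolute corrections made after update $t_0n$. Split that sum at the sweep counts $t_i=2^it_0$, and apply Lemma 3 to each block. With (8), this gives

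$$3c_1\le\sum_{i\ge0}\sqrt{t_i\,\mathcal E(e[t_i])}.$$

We have $\mathcal E(e[t])\le2\exp(-\lambda_{\min}t)$, so the terms with $t_i>N^3$ sum to at most $c_1$. There are $O(\ln N)$ other terms, and one of them must be at least $c/\ln N$. Since $\ln N\le C\ln t_0$, this proves the lower bound in (ii). The upper bound is Proposition 1.

*Step 5: The Euclidean bound.* It remains to replace the random index in (8) by a deterministic one. Hölder's inequality, (4) and (5) give

$$\int_s^{2s}R^\ell\,du\le s^{2/p}\,\mathcal E(X_s)^{\ell/p}\le s^{(2-\alpha\ell)/p}=s^\alpha .$$

Sum over dyadic intervals and use $R\le2$ on $[0,1]$. This yields $\mathbb EJ\le CnN^\alpha$. Hence there is a constant integer $K$ with $P(J>Kt_0n)\le c_1$.

Let $\Phi_m=\|e^{(m)}\|_1/n\in[0,1]$. By (8),

$$\sum_{t_0n/2\le m\le(K+1)t_0n}\mathbb E\Phi_m\ \ge\sum_{t_0n/2\le m\le t_0n}\mathbb E\big[\Phi_{J+m}\mathbf 1_{\{J\le Kt_0n\}}\big]\ \ge\ c_1t_0n .$$

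Some $m\ge t_0n/2$ therefore has $\|e^{(m)}\|_{(2)}\ge\mathbb E\Phi_m\ge c_1/(K+1)$. This proves (iii). ∎

For these initial errors, the weighted iteration admits no bound $Ct^{-1-\delta}$ with $\delta>0$ and $C$ independent of $N$. The separation in sweep counts also holds for a fixed right-hand side.

**Corollary 10 (A deterministic instance).** *In the setting of Theorem 9 there are a deterministic initial error, a tolerance $\varepsilon\in(0,1)$ and $t\ge cN^{1/(1+\ell)}$ such that*

$$T_\ell(\varepsilon)>t,\qquad T_{\rm unif}(\varepsilon)\le C(t\ln^2t)^{2/(d+2)} .$$

*Proof.* Take $t$ from Theorem 9(ii), and put $v=c/(t\ln^2t)$. By (i), uniform sampling has expected energy at most $v/2$ after some $t'\le C(t\ln^2t)^{2/(d+2)}$ sweeps.

Conditionally on $g$, let $U(g)$ be the value of $\mathcal E$ after $t'$ uniform sweeps, and let $Q(g)$ be its value after $t$ weighted sweeps. Since $\mathbb E[Q(g)-U(g)]\ge v/2$, some realization has $Q(g)-U(g)\ge v/2$. For this realization take $\varepsilon=(U(g)+v/4)/\mathcal E(g)$, and use that the energy is nonincreasing. ∎

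On the five-point Laplacian, $O(\sqrt t\ln t)$ uniform sweeps thus achieve more than $t$ weighted sweeps.

## 6 Exponential Separation on Regular Graphs

When the smallest eigenvalue is isolated, the oscillatory error decays geometrically. We can then follow the offset for much longer. For a $D$-regular graph $G$ and $0<\lambda<1$, consider the shifted Laplacian

$$A=I-(1-\lambda)W_G .$$

It is a strictly diagonally dominant SPD M-matrix, with $A\mathbf 1=\lambda\mathbf 1$ and $1/\lambda\le\kappa\le2/\lambda$.

**Theorem 11 (Exponential separation).** *Let $D\ge2$, $\ell\in(0,\infty)$ and $\gamma\in(0,1]$. Put $c=\theta^2/128$, with $\theta=\theta(D,\ell)$ as in Section 4. There is $\lambda_0=\lambda_0(D,\ell,\gamma)>0$ with the following property.*

*Let $G$ be a simple $D$-regular graph on $n\ge2/c$ vertices, and suppose that the second smallest eigenvalue of $I-W_G$ is at least $\gamma$. For every $0<\lambda\le\lambda_0$ there is a deterministic $g\perp\mathbf 1$ such that, with $\varepsilon=c\lambda$,*

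$$T_{\rm unif}(\varepsilon)\le\Big\lceil\frac1\gamma\ln\frac2\varepsilon\Big\rceil,\qquad T_\ell(2\varepsilon)>\frac c\lambda .$$

*Proof.* Let $P$ project onto the constants. All eigenvalues of $A$ on $\mathbf 1^\perp$ are at least $\gamma$, so

$$\|Ae\|_{(2)}^2\ge\gamma\big(\mathcal E(e)-\lambda\|Pe\|_{(2)}^2\big). \tag{9}$$

*Step 1: Uniform sampling.* For any $g\perp\mathbf 1$, Proposition 2 with $\psi=\mathbf 1/\sqrt n$ gives $\|Pe^{(m)}\|_{(2)}^2\le\mathcal E(g)/n$. By (3) and (9),

$$\mathcal E(e[t])\le\big(\exp(-\gamma t)+\lambda/n\big)\,\mathcal E(g).$$

Since $\lambda/n\le\varepsilon/2$, the first claim follows.

*Step 2: Creating the offset.* Set

$$\eta=\gamma(\theta/48)^2,\qquad H=1+\eta^{-(1+\ell)},\qquad \lambda_0=\frac{\theta\exp(-2HL)}{2HL}.$$

Choose $s_0$ by Lemma 4, and let $g=\xi_{s_0}-P\xi_{s_0}$. Then $g\perp\mathbf 1$ and $\|g\|_\infty\le1$.

Couple the process $X_s$ for $A$, started from $g$, with the process $Y_s=\xi_{s_0+s}-P\xi_{s_0}$ for $I-W_G$. Lemma 5 applies with $q=\lambda\mathbf 1$ and gives

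$$\|X_s-Y_s\|_{(1)}\le sL\lambda\exp(2sL)\le\theta/2\qquad(s\le H).$$

Put $s_*=H-s_0$ and $V=X_{s_*}$. Since $\langle Y_{s_*},\mathbf 1\rangle=M(H)-M(s_0)$, we obtain $|\langle V,\mathbf 1\rangle|\ge\theta/2$. The same inequality holds conditionally on at least one realization of $g$. Fix that realization. By (5), it also satisfies $\mathcal E(V)\le\eta$.

*Step 3: The offset persists.* Let $V[t]$ be the iterate $t$ sweeps after $V$. Since $\|Pe\|_{(2)}\le1$, (3) and (9) give

$$\mathcal E(V[t])\le\lambda+\eta\exp(-\gamma t).$$

Divide the first $t$ sweeps after $V$ into blocks of $\lceil1/\gamma\rceil\le2/\gamma$ sweeps, numbered from $i=0$. Apply Lemma 3 separately to each block with $\eta\exp(-i)>\lambda$. Apply it once more to all remaining sweeps, which start with energy at most $2\lambda$. For $t\le c/\lambda$ this gives

$$\|V[t]-V\|_{(1)}\le\sum_{i\ge0}\sqrt{\frac{4\eta\exp(-i)}\gamma}+\sqrt{2\lambda t}\le6\sqrt{\frac\eta\gamma}+\sqrt{2c}=\frac\theta4 .$$

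Hence $|\langle V[t],\mathbf 1\rangle|\ge\theta/4$. The energy is nonincreasing on every run, and $V[t]=e^{(J(s_*)+tn)}$. Therefore

$$\mathcal E(e[t])\ge\mathcal E(V[t])\ge\lambda\langle V[t],\mathbf 1\rangle^2\ge\frac{\lambda\theta^2}{16}=8\varepsilon>2\varepsilon\,\mathcal E(g),$$

where the last step uses $\mathcal E(g)\le2$. ∎

The right-hand side $b=-Ag$ has mean zero. On an expander family, $\gamma$ is fixed, and the two counts are $O(\ln\kappa)$ and $\Omega(\kappa)$. The weighted iteration then meets its worst-case bound of $O(\kappa\ln\kappa)$ sweeps from [1] up to the logarithm. The theorem also covers the periodic five-point stencil on any sufficiently large fixed grid as $\lambda\to0$.

Table 1 summarizes the separations.

| Matrix | Weighted rule | Quantity | Uniform | Weighted |
|---|---|---|---|---|
| Dirichlet Laplacian, $d\le3$ | $\ell\ge9\ln n$ | Sweeps to a tolerance of order $N^{-2}$ | $O(N^{4/(d+2)})$ | $\Omega(N^2)$ |
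| Dirichlet Laplacian, $d\le3$ | Fixed $\ell>0$ | Mesh-independent energy exponent | At least $1+d/2$ | Exactly $1$ |
| Expander with small shift | Fixed $\ell>0$ | Sweeps to a tolerance of order $1/\kappa$ | $O(\ln\kappa)$ | $\Omega(\kappa)$ |

*Table 1. Uniform and weighted sampling on the initial errors of Theorems 8, 9 and 11.*

### 6.1 An Upper Bound on the Slowdown

The energy tolerances in these examples tend to zero. Up to a factor of two in the tolerance, this is unavoidable, whatever the dimension and the condition number.

**Theorem 12 (The slowdown is polynomial in the inverse tolerance).** *There is an absolute constant $C$ such that, for every SPD matrix with unit diagonal, every deterministic $g\ne0$, every $\ell\in(0,\infty)$ and every $\varepsilon\in(0,1/2)$,*

$$T_\ell(2\varepsilon)\le C\varepsilon^{-4}\big(1+T_{\rm unif}(\varepsilon)\big).$$

The proof, given in Appendix A, uses the mean of the uniform iterate as a comparison point. Together with Theorem 11 on an expander family, it shows that for fixed $\ell$ and small $\varepsilon$ the worst-case value of $T_\ell(2\varepsilon)/(1+T_{\rm unif}(\varepsilon))$ is $\Omega(\varepsilon^{-1}/\ln(1/\varepsilon))$ and $O(\varepsilon^{-4})$.

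### 6.2 Limitations

First, Theorem 9 gives its lower bounds at some large sweep count, which the proof does not locate. For fixed $\ell$, we have not proved that the offset survives for $\Omega(N^2)$ sweeps, as it does in Theorem 8.

Second, the initial errors are constructed for the purpose, and the constants are far from optimized. We report no experiments and make no prediction for the grid sizes and right-hand sides tested in [1].

Third, the exponents $1$ and $4$ in the worst-case slowdown do not match.

## 7 Discussion and Conclusion

The IPR measures exactly what $\ell=2$ sampling gains over uniform sampling in one step from a common iterate. It does not account for where that step leaves the error. In all our examples, the weighted rule makes at least as much expected progress at every update as a uniform update would. It still falls behind, because it creates smooth error that uniform sampling largely avoids. The one-step comparison of [1] therefore cannot be extended to all runs, even up to a constant factor and even on the model Laplacian.

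The energy separations carry over to the weighted Kaczmarz method of [6]. If $A=BB^T$ with $B$ square, then $B$ has unit rows, and $B^Te^{(m)}$ is the error of the Kaczmarz iteration for $B$ with the same sampling rule. Its Euclidean norm is $\|e^{(m)}\|_A$.

Two questions remain. The first is whether the $\Omega(N^2)$ bound of Theorem 8 holds at $\ell=2$. The second is the exact exponent in Theorem 12 as a function of $\ell$, whose greedy endpoint is related to the matching pursuit exponent of [9].

## Appendix A Detailed Proof of Theorem 12

*Step 1: A comparison point.* Scale $g$ so that $\mathcal E(g)=1$. Let $t=T_{\rm unif}(\varepsilon)$, and let $y=(I-A/n)^{tn}g$ be the expected error after $t$ uniform sweeps. Jensen's inequality gives $\mathcal E(y)\le\varepsilon$.

Every eigenvalue satisfies $0<\lambda\le\operatorname{tr}A=n$. Hence

$$\big(1-(1-\lambda/n)^{tn}\big)^2\le1-(1-\lambda/n)^{tn}\le t\lambda,$$

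and therefore $\|g-y\|_{(2)}\le\sqrt t$.

*Step 2: Distance to the comparison point.* Write the weighted process as

$$X_s=g+\int_0^s|r(u)|^\ell r(u)\,du+Z_s,$$

where $Z$ is a martingale whose jumps are the corrections. By (1), $\|Z_s\|_{(2)}^2=1-\mathcal E(X_s)\le1$.

Let $p'=p/(p-1)<2$. Since $\||r|^\ell r\|_{(p')}=R^{p-1}$, Minkowski's inequality gives

$$\|X_s-y\|_{(p')}\le\Gamma(s):=1+\sqrt t+\int_0^sR^{p-1}\,du .$$

Put $f(s)=\mathcal E(X_s)^{1/2}$. In the identity $f^2=\langle AX_s,y\rangle+\langle AX_s,X_s-y\rangle$, apply Cauchy–Schwarz to the first term and Hölder's inequality to the second. We obtain

$$f\,(f-\sqrt\varepsilon)\le R\,\Gamma. \tag{10}$$

*Step 3: A monotone quantity.* By (4), $2ff'=-R^p$. While $f>\sqrt\varepsilon$, inequality (10) implies

$$\frac{\Gamma'}\Gamma=\frac{R^p}{R\,\Gamma}\le\frac{-2f'}{f-\sqrt\varepsilon}.$$

Thus $\Gamma\,(f-\sqrt\varepsilon)^2$ is nonincreasing, and it is at most $1+\sqrt t$.

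Let $s_*$ be the first time at which $f^2=3\varepsilon/2$. It is finite because $R\ge\sqrt{\lambda_{\min}}\,f$. On $[0,s_*]$ we have $f-\sqrt\varepsilon\ge f/6$, so (10) gives

$$R\ge\frac{f\,(f-\sqrt\varepsilon)^3}{1+\sqrt t}\ge\frac{f^4}{216\,(1+\sqrt t)} .$$

*Step 4: Counting updates.* Use (4) and substitute $E=f^2$, for which $dE=-R^p\,ds$. Then

$$\frac{\mathbb EJ(s_*)}n\le\int_0^{s_*}R^{-2}R^p\,ds\le216^2(1+\sqrt t)^2\int_{3\varepsilon/2}^1E^{-4}\,dE\le C(1+t)\,\varepsilon^{-3}.$$

Take $m=\lceil2\,\mathbb EJ(s_*)/\varepsilon\rceil$. On every run, $e^TAe/n$ is nonincreasing and at most one. Markov's inequality gives

$$\mathcal E(e^{(m)})\le\mathcal E(X_{s_*})+P\big(J(s_*)>m\big)\le\frac{3\varepsilon}2+\frac\varepsilon2=2\varepsilon .$$

Hence $T_\ell(2\varepsilon)\le m/n\le C\varepsilon^{-4}(1+t)$, after enlarging $C$. ∎
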